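# Efficiency-Loss of Polynomial-Time Schedules for Stochastic Jobs with Decaying Value and Release Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-preemptive scheduling of jobs with independent random service times on $N$ identical processors. Each job has a known release date and a value that decays with its completion time. Chan and Bambos bounded the loss of the greedy schedule when there are no release dates, and asked how to account for arrivals. We ask how close *any* efficient schedule can come to the optimal adaptive one.

It is shown that, unless PSPACE = BPP, the smallest achievable worst-case loss is of order $1/\sqrt N$. For every fixed $N$, including $N=1$, it is PSPACE-hard to estimate the optimal expected reward with relative error $c/\sqrt N$. Conversely, a policy whose running time is polynomial in the instance size and the horizon earns at least a fraction $1-C/\sqrt N$ of the optimum. Here $c$ and $C$ are absolute constants. Without release dates, and with $N$ part of the input, relative error $N^{-1/2-\epsilon}$ remains PSPACE-hard for every $\epsilon>0$.

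## 1 Introduction

Consider a service system with $N$ identical processors and finitely many jobs. Job $j$ becomes available at a known release date $a_j$. Once started, it holds a processor without interruption for a random number $\sigma_j$ of time slots. If it completes at time $t$, it earns $w_j(t)$, where $w_j$ is non-increasing. The scheduler knows the distributions, sees completions as they occur, and seeks the largest expected total reward.

Chan and Bambos [1] introduced this problem with all $a_j=0$. They showed that it is NP-hard and bounded the loss of a greedy rule by a factor $2+\Delta$, where $\Delta=E[\max_j\sigma_j]/\min_jE[\sigma_j]$. They left job arrivals and processor-dependent service times as open questions.

Their hardness result concerns exact optimization with deterministic service times. It leaves room for a better low-complexity schedule that comes arbitrarily close to optimal. We show that with release dates no such schedule exists unless PSPACE = BPP, and we determine the order of the unavoidable loss.

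Losses of order $1/\sqrt N$ against a fluid or clairvoyant benchmark are familiar, and even the optimal policy suffers them. Our benchmark is the optimal policy itself. It has no more information than the efficient policy, so the loss we identify is purely computational.

### 1.1 Applications

A surgical unit knows when its booked patients will be ready. Operating times are uncertain, and the benefit of treatment falls with delay. A multichannel transmitter knows when video frames will be produced, but not how many attempts each will need before its playout deadline.

In such systems it is common to plan with mean loads and keep about $\sqrt N$ servers in reserve. One might hope to remove this reserve through better optimization or a policy trained offline. Corollary 1 shows that, in the worst case and under standard complexity assumptions, neither is possible.

### 1.2 Literature Review

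Master, Chan and Bambos [2] continue the study of myopic rules. With one processor and a common deadline, the problem becomes stochastic knapsack, some exact versions of which are PSPACE-hard [3]. Stochastic knapsack has an approximation scheme given slightly more capacity [4]. Ma [5] obtains a factor $1/2-\epsilon$ for a broad generalization from a time-indexed linear program, and Xu, Ghuge and Perez-Salazar [6] obtain a constant factor with individual deadlines and random expirations.

Less is known about lower bounds. Moseley, Pruhs, Uetz and Zhou [7] prove exact hardness for expected completion times on identical machines. Papadimitriou and Tsitsiklis [8] prove hardness for queueing networks and restless bandits. We know of no published constant-factor inapproximability result for maximizing the reward of independent jobs with release dates and deadlines on identical processors. For deterministic jobs such hardness is known when each job has an arbitrary list of permitted intervals [9]. With a single window per job it is, to our knowledge, open; see [10] for recent algorithms.

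The closest hardness result is that of Papadimitriou, Pollner, Saberi and Wajc [11] for online stochastic matching, which builds on [12]. We start from the same satisfiability problem and follow their plan of letting the decision maker and nature set variables in turn. Their problem comes with an arbitrary compatibility graph and unit capacities. Ours has a single pool of interchangeable processors, which may be large.

On the algorithmic side, sampling from a linear program and discarding some requests is standard. It gives $1-O(1/\sqrt N)$ for $N$ non-reusable units [13], and $1-O(\sqrt{\log N/N})$ for reusable units [14]. Aminian, Niazadeh and Nuti [15] obtain $1-O(1/\sqrt N)$ for reusable units under Poisson arrivals, and report an extension to time-varying rates. We follow the same template. A separate argument is needed because a waiting job may be requested at any one of several times, which makes the requests dependent.

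Finally, Yan, Wang and Ying [16] beat the $1/\sqrt N$ gap in restless bandits whose fluid solution is unique. They remark that the problem becomes much more difficult when the noise distribution must itself be optimized. Our lower bound comes from exactly that freedom.

### 1.3 Summary of Results

Throughout, distributions and rewards are given as tables over a finite horizon.

- For every fixed $N\ge1$, estimating the optimum with relative error $c/\sqrt N$ is PSPACE-hard when jobs have release dates (Theorem 1). This holds with hard deadlines, at most three service times per job, and bounded $\Delta$.
- A polynomial-time policy loses at most a fraction $C/\sqrt N$, for arbitrary distributions, decay functions and release dates (Theorem 2). It extends to independent random arrivals and to unlike pools of at least $N$ processors each (Proposition 3).
- In the original model of [1], with $N$ part of the input, relative error $N^{-1/2-\epsilon}$ is PSPACE-hard (Theorem 3).

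The lower bound uses randomness in two ways. First, a two-point service time can confine a job to an arbitrary set of start times. Its two outcomes test two opposing inequalities, a device familiar from vector packing [17]. Second, the cost of uncertainty is concave in the number of risky jobs, which is the risk-pooling effect of inventory theory [18]. This forces all-or-nothing decisions however large $N$ is.

Section 2 gives the model, Section 3 the lower bound, and Section 4 the matching policy. Section 5 treats the variants, and Section 6 concludes.

## 2 Model Formulation

Slots are indexed by $t=0,1,2,\dots$. A job $j$ started at time $t\ge a_j$ occupies one processor in slots $t,\dots,t+\sigma_j-1$ and earns $w_j(t+\sigma_j)$.

**Assumption 1.** The $\sigma_j$ are independent positive integers with known distributions. The scheduler learns about $\sigma_j$ only by observing whether job $j$ has completed.

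**Assumption 2.** Each $w_j$ is non-negative and non-increasing, and vanishes after a horizon $T$. The input lists the rational numbers $w_j(t)$ and $P(\sigma_j=t)$ for $t\le T$.

A job has a *hard deadline* if it earns a fixed weight up to some time and nothing afterwards. Policies may randomize, idle, and leave jobs unserved. We write $J^\pi$ for the expected reward of policy $\pi$, and $J^*=\max_\pi J^\pi$. A policy is *polynomial-time* if a randomized polynomial-time algorithm computes each decision from the instance and the history.

Two consequences of Assumption 1 are used repeatedly. The decision to start job $j$ at time $t$ is independent of $\sigma_j$, so that start may be credited with $r_j(t)=E[w_j(t+\sigma_j)]$. Also, a policy can *simulate* a job that it does not run by drawing an independent copy of its service time.

Let $F$ be the value of the fluid program, whose variables are $x_{jt}\ge0$ for $a_j\le t<T$:

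$$
\max\sum_{j,t}r_j(t)x_{jt}\quad\text{s.t.}\quad\sum_tx_{jt}\le1\ \ \forall j,\qquad\sum_j\sum_{s\le t}x_{js}P(\sigma_j>t-s)\le N\ \ \forall t.\tag{1}
$$

**Proposition 1.** $J^*\le F$.

**Proof.** Let $x_{jt}$ be the probability that an optimal policy starts $j$ at $t$. The objective equals $J^*$. Each job starts at most once, and the second constraint counts the expected number of busy processors in slot $t$. ∎

### 2.1 A Hard Stochastic Problem

An instance of MAX-SSAT is a 3CNF formula $\phi$ with $m$ clauses whose variables are set in a given order. A *chosen* variable is set by a player who sees all earlier values. A *random* variable is set by a fair coin. Let $\mathrm{val}(\phi)$ be the largest expected number of satisfied clauses.

**Proposition 2** ([11, Lemma 3.1], building on [12]). There are constants $\kappa\in\mathbb N$ and $\alpha\in(0,1)$ for which it is PSPACE-hard to compute a number in $[\alpha\,\mathrm{val}(\phi),\mathrm{val}(\phi)]$, even when every variable occurs in at most $\kappa$ clauses.

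We delete unused variables, so that at most $3m$ remain. Fix a positive rational $\beta\le(1-\alpha)/4$. Since $\mathrm{val}(\phi)\ge m/2$, estimating $\mathrm{val}(\phi)$ with additive error $\beta m$ is PSPACE-hard.

## 3 A Lower Bound on the Loss of Efficient Schedules

### 3.1 Why Many Processors Do Not Remove the Difficulty

We begin with an example that shows the mechanism. Let $\xi_1,\xi_2,\dots$ be independent and equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $S_k=\xi_1+\dots+\xi_k$.

**Example 1** (Risk Pooling). Suppose $N$ urgent unit jobs, each of value 2, must be served within two slots. Beforehand, $k$ processors start risky jobs, the $i$th of which overruns into $1+\xi_i$ of these slots. The other processors start safe jobs, which overrun into exactly one.

The expected urgent value lost is $2E[S_k^+]\approx\sqrt{k/\pi}$, which is concave in $k$. Pay each risky job a premium that makes $k=0$ and $k=N$ equally good. Then $k=N/2$ is worse than both by order $\sqrt N$. The scheduler thus faces a binary choice worth a fraction of order $1/\sqrt N$ of the reward.

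### 3.2 Relative Error $c/\sqrt N$ is PSPACE-hard

We link many such choices through an intermediate model. A *labelled instance* has $N$ processors and $R$ periods, each carrying at most one label. Its jobs are of two kinds, and each earns a given value when started.

- A *fixed* job can start only in one specified period. It lasts a random number of periods and always ends by the end of period $R$.
- A *roaming* job carries the label of some period. It lasts one period and can run in any period with that label.

Let $L^*$ be the optimal expected reward. The first lemma shows that labels can be enforced by release dates and deadlines alone.

**Lemma 1** (Eligibility). Suppose all values and durations in a labelled instance are at most $P$. Suppose each duration takes at most three values, the smallest with probability at least $1/4$. Then one can construct in polynomial time an instance with hard deadlines, horizon $T=O(R^2)$ and

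$$J^*=L^*+20PNR.$$

Its weights are $O(P^2)$. Its service times are at most $T$ and lie within a factor $8P$ of one another. Each takes at most three values, the smallest with probability at least $1/4$.

**Proof.** Give the unlabelled periods a label that no job carries, and number the labels $1,\dots,\Lambda$, where $\Lambda\le R+1$. Replace each period by a block of $8\Lambda$ slots, so that $T=8\Lambda R$. Divide a block with label $e$ into the intervals

$$[0,4\Lambda+e),\qquad[4\Lambda+e,7\Lambda-e),\qquad[7\Lambda-e,8\Lambda).$$

The first is *free*. The other two are *toll intervals*, with prices $4P$ and $16P$ respectively. The jobs are as follows.

- Each toll interval has $N$ toll jobs, released at its start and due at its end. Their service time is its length, and their weight is its price.
- A roaming job with label $e$ and value $v$ gets release date $0$, deadline $T$ and weight $v+P$. Its service time is $4\Lambda+e$ with probability $3/4$, and $7\Lambda-e$ otherwise.
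- A fixed job with value $v$ and duration $D$ is released at the start of its block and has service time $8\Lambda D$. It is due $8\Lambda D_{\min}$ slots after release, where $D_{\min}$ is the smallest value of $D$. Its weight is $(v+20P\,E[D])/P(D=D_{\min})$.

Call the start of a fixed job *proper* if it occurs at the release date. Call the start of a roaming job *proper* if it occurs in the first slot of a block with its label. Charge a properly started job the full price of each toll interval that it meets. Charge every other started non-toll job half of each such price.

A properly started job covers every toll interval that it meets. Also, non-toll jobs are longer than toll intervals, so at most two of them meet a given interval on a given processor. The charges for an interval on one processor therefore total at most its price. If there is any such charge, that processor earns nothing from the interval's toll jobs. Hence toll revenue is at most $20PNR$ minus the total charge.

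For a proper start, expected reward minus expected charge equals $v$. We claim that it is at most zero for an improper start. A late fixed job earns nothing. Consider a roaming job with label $e'$, whose weight is at most $2P$.

- If its short outcome ends after $T$, it earns nothing.
- If its short outcome meets a toll interval, both outcomes are charged at least $2P$.
- Otherwise its short outcome lies in the free interval of a block with some label $e$. It starts at an offset $s\ge0$ with $s+e'\le e$. The start is improper, so $e'<e$. Then $s+7\Lambda-e'>7\Lambda-e$, and the long outcome meets the second toll interval. The expected charge is at least $\frac14\cdot8P=2P$.

This proves the claim. The proper starts of any policy form a policy for the labelled instance. Indeed, properly started fixed jobs complete at block boundaries, and all other service times can be simulated. Thus $J^*\le L^*+20PNR$.

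For the reverse inequality, follow an optimal labelled policy using proper starts. At the beginning of each toll interval, start a toll job on every free processor. ∎

Next we quantify the cost of risk. For integers $u$, define

$$\psi_k(u)=E|u+S_k|-|u|=2E[(u+S_k)^+]-2u^+.$$

Since $S_k+k$ is Binomial$(2k,\frac12)$, the largest point mass of $S_k$ is $p_k=P(S_k=0)=\binom{2k}{k}4^{-k}$. Put $p=p_N$ and $\Psi=Np$. The standard bounds $1/(2\sqrt N)\le p\le1/\sqrt{3N+1}$ give $\sqrt N/2\le\Psi\le\sqrt N$.

**Lemma 2** (Cost of Risk). Let $0\le k\le N$ and $y=1-k/N$. Then $\psi_k(0)=kp_k$, and for every integer $u$,

$$\psi_k(0)-\frac kN\Psi\ge\frac{y(1-y)}2\Psi,\qquad0\le\psi_k(u)\le\psi_N(u)\le\psi_k(u)+y\Psi.$$

**Proof.** For an integer $s$, the quantity $E|s+\xi_1|-|s|$ equals $\frac12$ if $s=0$ and vanishes otherwise. Hence

$$\psi_{k+1}(u)-\psi_k(u)=\tfrac12P(S_k=-u)\in[0,p_k/2],$$

and the upper end is attained at $u=0$. Since $(k+1)p_{k+1}=(k+\frac12)p_k$, we get $\psi_k(0)=kp_k$. Next,

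$$\frac{p_k}{p}=\prod_{i=k+1}^N\Big(1+\frac1{2i-1}\Big)\ge1+\frac y2,$$

which gives the first inequality. Finally, $\psi_N(u)-\psi_k(u)\le\psi_N(0)-\psi_k(0)\le y\Psi$. ∎

We now build the labelled instance. Add to $\phi$ an *auxiliary clause* $(x\vee\bar x)$ for every variable $x$, and give each clause its own label. Every literal gets a *station*, which is a run of consecutive periods. Stations appear in the order of the variables, with that of $x$ just before that of $\bar x$.

A station has a private label $U$ and four parameters: rationals $\omega,b\ge0$ and integers $n,q$ with $0\le n\le N$ and $|q|\le N$. If its literal lies in $D\le\kappa+1$ clauses, it has the following $D+5$ periods.

| Period | Label | Fixed jobs that may start |
|---|---|---|
| $1$ | none | $n$ *coin* jobs of value $2\omega$, lasting 1 or 2 periods with equal probability |
| $2$ | $U$ | none |
| $3,\dots,D+2$ | one for each of the $D$ clauses | in period 3, $N$ *risky* jobs of value $\omega(2+b/N)+p$, lasting $D+2+\xi_i$ periods |
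| $D+3$ | none | $N$ *safe* jobs of value $2\omega$, lasting 2 periods |
| $D+4,\ D+5$ | $U$ | none |

There are also $2N-q$ *urgent* roaming jobs with label $U$ and value $2\omega$.

We call the term $p$ in the value of a risky job its *bonus*. The *local reward* of the station is the value earned from these four kinds of jobs, excluding bonuses. Let $Y$ be the number of coin jobs of duration 2, counted whether or not they are run, and put $u=Y-q$. Let $k$ be the number of risky jobs started. Define

$$G(k,u)=\frac{kb/N-\psi_k(u)}{\Psi}.$$

**Lemma 3** (Station Reward). The expected local reward is at most $A+\omega\Psi\,E[G(k,u)]$, where $A=2\omega(n+3N-q-E[u^+])$ does not depend on the policy. Equality holds if the policy runs all coin jobs, runs $N-k$ safe jobs, and serves urgent jobs whenever possible.

**Proof.** Risky jobs cover period $D+3$, so at most $N-k$ safe jobs can start. Under the stated policy, the number of places left in the three $U$-periods is

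$$3N-Y-(k+S_k)-(N-k)=2N-Y-S_k.$$

Thus $(u+S_k)^+$ urgent jobs go unserved, and the local reward is

$$\omega\big(2n+2N+kb/N+2(2N-q)-2(u+S_k)^+\big).$$

Omitting a coin job or a safe job forfeits $2\omega$ and frees at most one place, which is worth $2\omega$. So this expression bounds the local reward of every policy. The durations of the started risky jobs are independent of $(k,u)$, and taking expectations gives the claim. ∎

Random variables need a station that pays the scheduler to copy the outcome of a fair coin. Fix a rational $\delta\in(0,1)$ and put $\eta=\delta^2/300$ and $z=\lfloor\sqrt N/10\rfloor$. In a *signal station*, $n$ is the largest odd integer not exceeding $\max\{1,\delta N/100\}$, and

$$\omega=\frac18,\qquad q=\frac{n-1}2-z,\qquad b=\frac{\psi_N(z)+\psi_N(z+1)}2.$$

Lemma 2 gives $0\le b\le\Psi$. Let $\Gamma=G(N,u)$. Let $B=\mathbf 1\{Y<n/2\}$, which is a fair bit because $n$ is odd. Call the station *clear* if either $B=1$ and $\Gamma\le-\eta$, or $B=0$ and $\Gamma\ge\eta$.

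**Lemma 4** (Fair Coin). For every $N\ge1$, a signal station is clear with probability at least $1-2\delta$.

**Proof.** For integers $0\le v\le2z$, the symmetry of $S_N$ gives

$$\psi_N(v)-\psi_N(v+1)=1-P(|S_N|\le v)\ge1-(4z+1)p\ge\tfrac12-\tfrac{0.4}{\sqrt3}>\tfrac14.$$

Put $Q=Y-n/2$, so that $u=z+\frac12+Q$. If $|Q|\le z+\frac12$, then $0\le u\le2z+1$. In that case $b-\psi_N(u)$ has the sign of $Q$ and magnitude at least $|Q|/4$.

The event $|Q|>z+\frac12$ is impossible when $n=1$. Otherwise, since $z+\frac12\ge\sqrt N/20$, Chebyshev's inequality bounds its probability by $100n/N\le\delta$.

The variable $Q$ takes values in $\mathbb Z+\frac12$, each with probability at most $1/\sqrt n$. An interval $[-s,s]$ contains at most $4s$ such values. Hence $P(|Q|\le\delta\sqrt n/4)\le\delta$.

Outside these two events, $\Gamma$ has the required sign and $|\Gamma|\ge\delta\sqrt n/(16\sqrt N)$. This is at least $\eta$ because $n\ge\delta N/300$. ∎

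We can now prove the main result.

**Theorem 1.** There is an absolute constant $c>0$ such that, for every fixed $N\ge1$, it is PSPACE-hard to estimate $J^*$ with relative error $c/\sqrt N$ for jobs with release dates on $N$ identical processors. This holds even if all jobs have hard deadlines, each has at most three possible service times, and all service times lie within an absolute constant factor of one another.

**Proof.** Take $\phi$ as in Proposition 2. Set $\delta=\beta/(12\kappa)$ and $\gamma=\eta/(8\kappa)$. Complete the labelled instance as follows.

- The station of each literal $\bar x$ has $\omega=1$, $n=q=0$ and $b=\Psi$.
- The station of the literal $x$ is a signal station if $x$ is random. If $x$ is chosen, it has $\omega=n=q=b=0$.
- Each original clause has $N$ roaming jobs with its label and value $\gamma p$.
- Each auxiliary clause has $N$ roaming jobs with its label and value $2p$.

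*Step 1: reading an assignment from a policy.* For a literal $\ell$, let $y_\ell=1-k/N$, where $k$ risky jobs are started in its station. Each clause period of that station has $Ny_\ell$ free processors. The jobs of an original clause $\mathcal C$ therefore earn at most $\gamma\Psi\min\{1,\sum_{\ell\in\mathcal C}y_\ell\}$.

Fix a variable $x$, and write $y=y_x$ and $y'=y_{\bar x}$. Its bonuses and its auxiliary clause together earn at most

$$\Psi\big(2-y-y'+2\min\{1,y+y'\}\big)=\Psi\big(3-|y+y'-1|\big).$$

By Lemma 2, the station of $\bar x$ has $G\le-y'(1-y')/2$. Define

$$X_x=\mathbf 1\{y'\le1/2\},\qquad e_x=\min\{y',1-y'\}+|y+y'-1|.$$

Both $|y-X_x|$ and $|y'-(1-X_x)|$ are at most $e_x$. Moreover,

$$|y+y'-1|+y'(1-y')/2\ge e_x/4.\tag{2}$$

In a signal station, Lemma 2 and $0\le b\le\Psi$ give $G(k,u)\le1-y$ and $G(k,u)\le\Gamma_x+y$. Using the first bound when $X_x=1$ and the second when $X_x=0$, we get

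$$G(k,u)\le(1-X_x)\Gamma_x+e_x.\tag{3}$$

Let $\mathrm{sat}(X)$ be the number of original clauses satisfied by $X$. A false literal $\ell$ of variable $x$ has $y_\ell\le e_x$, so

$$\sum_{\mathcal C}\min\Big\{1,\sum_{\ell\in\mathcal C}y_\ell\Big\}\le\mathrm{sat}(X)+\kappa\sum_xe_x.\tag{4}$$

Combine (2)–(4) with Lemma 3. The coefficient of each $e_x$ is at most $-\frac14+\frac18+\gamma\kappa\le0$. Every policy therefore has expected reward at most

$$A_0+\Psi\,E\Big[\gamma\,\mathrm{sat}(X)+\frac18\sum_{x\text{ random}}(1-X_x)\Gamma_x\Big],\tag{5}$$

where $A_0$ is the sum of the station constants $A$, plus $3\Psi$ for each variable.

Call a policy *pure* if it has $y_x=X_x$ and $y_{\bar x}=1-X_x$, meets the equality conditions of Lemma 3, and serves clause jobs whenever possible. A pure policy earns exactly (5).

*Step 2: comparing with $\mathrm{val}(\phi)$.* Let $B'_x=\mathbf 1\{\Gamma_x<0\}$, which equals $B_x$ in a clear station. We have

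$$(1-X_x)\Gamma_x=\Gamma_x^+-|\Gamma_x|\,\mathbf 1\{X_x\ne B'_x\}.$$

Put $A_1=A_0+\frac\Psi8\sum_{x\text{ random}}E[\Gamma_x^+]$. By Lemma 4, the expected number of unclear signal stations is at most $6\delta m$.

For an upper bound, let $\hat X$ be $X$ with every random variable reset to $B_x$. Each change affects at most $\kappa$ clauses. In a clear station, $X_x\ne B_x$ already costs $|\Gamma_x|/8\ge\gamma\kappa$ inside the expectation in (5). Hence (5) is at most

$$A_1+\gamma\Psi\big(E[\mathrm{sat}(\hat X)]+6\delta\kappa m\big).$$

Each $B_x$ is fair and independent of all earlier coordinates of $\hat X$. So $\hat X$ is the outcome of a randomized strategy for $\phi$, and $E[\mathrm{sat}(\hat X)]\le\mathrm{val}(\phi)$.

For a lower bound, use the pure policy that sets $X_x=B'_x$ for random variables. This is possible because $Y$ is known before period 3. The policy sets the chosen variables by an optimal strategy against the bits $B_x$. It earns at least $A_1+\gamma\Psi(\mathrm{val}(\phi)-6\delta\kappa m)$. Therefore

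$$|L^*-A_1-\gamma\Psi\,\mathrm{val}(\phi)|\le\gamma\Psi\beta m/2.\tag{6}$$

*Step 3: the size of the gap.* Lemma 1 applies with $P=\kappa+4$ and $R\le6m(\kappa+6)$. Since $L^*\le PNR$, the resulting instance has $J^*\le21PNR\le C_1Nm$ for an absolute constant $C_1$. The instance and $A_1$ can be computed in time polynomial in $m$ and $N$.

By (6) and $\Psi\ge\sqrt N/2$, an estimate of $J^*$ with additive error

$$\beta\gamma m\sqrt N/4\tag{7}$$

determines $\mathrm{val}(\phi)$ to within $\beta m$. The theorem follows with $c=\beta\gamma/(4C_1)$. ∎

The theorem limits policies as well as estimates of their value.

**Corollary 1.** Fix $N$ and consider instances with release dates.

(a) Unless PSPACE = BPP, no polynomial-time policy always earns at least $(1-\frac c{2\sqrt N})J^*$.

(b) Unless PSPACE = BPP, no polynomial-time policy with $\lfloor c\sqrt N/2\rfloor$ extra processors always earns at least $J^*$.

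(c) Unless PSPACE equals the polynomial hierarchy, policies given by polynomial-size Boolean circuits cannot always meet the bound in (a). This holds even if unlimited time is spent designing a circuit for each instance.

**Proof.** In the instances above, the sum of all weights is $O(NR)=O(J^*)$. Polynomially many simulations therefore estimate a policy's value to within $cJ^*/(2\sqrt N)$ with high probability. This proves (a).

A policy with $N'\ge N$ processors earns at most $(N'/N)J^*$, because we can keep $N$ of its processors at random and simulate the rest. A policy as in (b) thus has value within relative error $c/(2\sqrt N)$ of $J^*$, and the same argument applies.

For (c), the best value among circuits of a given polynomial size can be estimated by guessing a circuit and simulating it. This can be done within the polynomial hierarchy. ∎

## 4 A Policy that Matches the Lower Bound

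The policy lets each job request a start time drawn from a solution of (1), and then discards a few requests. Discarding at a fixed rate costs an extra factor $\sqrt{\log N}$. We instead discard in response to the observed excess load, measured at several scales as in a chaining argument.

### 4.1 An Admission Rule

Consider a sequence of *positions* $1,2,\dots$, sorted by time. Each position specifies a job, a start time and a service-time distribution. Independently across jobs, each job makes a request at no more than one of its positions, with known probabilities.

A request is *present* at position $u$ if it was made at or before $u$ and would still be in service then, had it been admitted. Rejected requests are simulated, so the number $V_u$ of requests present is observable. Suppose that $E[V_u]\le\lambda^2$ for all $u$, where $\lambda$ is a positive integer. Put $V_0=0$ and $Z_u=V_u-E[V_u]$.

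For $0\le s\le u$, define

$$d(s,u)=\lambda^2-E[\text{number of requests present at both }s\text{ and }u].$$

This quantity is non-negative, and does not decrease when the interval $[s,u]$ is enlarged. Also,

$$d(s,u)\le d(s,s')+d(s',u)\quad(s\le s'\le u),\qquad d(s-1,u)\le d(s,u)+1.\tag{8}$$

The first inequality is inclusion-exclusion among the requests present at $s'$. The second holds because a position carries at most one request.

The difference $V_u-V_s$ is a sum over jobs of independent terms in $\{-1,0,1\}$. Their second moments total at most $2d(s,u)$. Consequently,

$$E[(Z_u-Z_s)^2]=O(d(s,u)+1),\qquad E[(Z_u-Z_s)^4]=O\big((d(s,u)+1)^2\big).\tag{9}$$

Let $m_i=4^i\lambda$, and let $h\ge0$ be the least integer with $m_h\ge\lambda^2$. For $0\le i<h$, put $\tau_i=\lambda(3/4)^{h-i}$. Since $m_h<4\lambda^2$,

$$\sum_{i<h}\tau_i\le3\lambda,\qquad\sum_{i<h}\frac{m_i}{\tau_i^3}\le\frac4\lambda\sum_{i<h}\Big(\frac{16}{27}\Big)^{h-i}=O(1/\lambda).\tag{10}$$

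Each level $i<h$ has deterministic *checkpoints*. The first is $0$, and the one after $s$ is the first $u>s$ with $d(s,u)>m_i$. In particular, position 1 is a checkpoint. Level $h$ has the single checkpoint $0$.

For $u\ge1$ and $i<h$, let $s_i(u)$ be the second-to-last level-$i$ checkpoint in $[0,u]$. Let $s_h(u)=0$.

**Lemma 5** (Checkpoints). For $i<h$ we have $d(s_i(u),u)>m_i$. For $i\le h$ with $d(u,u)\le m_i$, we have $d(s_i(u),u)\le3m_i$.

**Proof.** For $i=h$, use $d(0,u)=\lambda^2\le m_h$. For $i<h$, let $s=s_i(u)$ and let $s'\le u$ be the next checkpoint. Then $d(s,u)\ge d(s,s')>m_i$.

For the upper bound, $d(s',u)\le m_i$ holds by hypothesis if $u=s'$, and otherwise because $(s',u]$ contains no checkpoint. By (8), $d(s'-1,u)\le m_i+1$. If $s<s'-1$, then $d(s,s'-1)\le m_i$. In either case $d(s,u)\le2m_i+1\le3m_i$. ∎

An *$i$-pair of position $u$* is a pair $(s',s)$ with $s'\le s$ and $d(s',s)\le12m_i$, where $s$ is one of the last two level-$i$ checkpoints in $[0,u]$ and $s'$ is one of the last two level-$(i+1)$ checkpoints in $[0,u]$. A position has at most four $i$-pairs. Define

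$$\rho_u=\sum_{i<h}\ \sum_{i\text{-pairs }(s',s)\text{ of }u}\frac8{m_i}\,(Z_s-Z_{s'}-\tau_i)^+.$$

**The rule.** Mark a request at position $u$ with probability $\min\{1,\rho_u\}$, using a fresh coin. Admit it if it is unmarked and at most $\lambda^2+5\lambda$ unmarked requests, itself included, are present at $u$.

The decision uses only current and past counts, and does not depend on the request's own service time. At most $\lambda^2+5\lambda$ admitted requests are ever in service together.

**Lemma 6** (Admission). Given that a request is made at position $u$, it is admitted with probability $1-O(1/\lambda)$, with an absolute implied constant.

**Proof.** Condition throughout on a request at $u$. This affects only one job. Under the natural coupling it changes each difference $Z_s-Z_{s'}$ by at most 2, so (9) remains valid.

Since $(v-\tau)^+\le v^4/\tau^3$, the bounds (9) and (10) give $E[\rho_u]=O(1/\lambda)$. So the request is marked with probability $O(1/\lambda)$. It remains to bound the number of unmarked requests present.

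Let $\theta=d(u,u)=\lambda^2-E[V_u]$, with the mean taken unconditionally, and write $s_i=s_i(u)$. Let $i_0$ be the least $i<h$ with $m_i\ge2\theta$, or $h$ if there is none. Then $\theta\le m_{i_0}\le\max\{\lambda,8\theta\}$. From now on, $i$ ranges over $i_0\le i<h$.

Lemma 5 and the monotonicity of $d$ give $s_{i+1}\le s_i<u$ and $d(s_{i+1},s_i)\le12m_i$. Hence $(s_{i+1},s_i)$ is an $i$-pair of every position in $(s_i,u]$. Put

$$H_i=(Z_{s_i}-Z_{s_{i+1}}-\tau_i)^+,\qquad H=\sum_iH_i.$$

Telescoping and using (10), we obtain

$$V_u\le\lambda^2+(Z_u-Z_{s_{i_0}}-\theta)+3\lambda+H.\tag{11}$$

Let $W_i$ count the requests made after $s_i$ that are present at $u$. Each of the following events has probability $O(1/\lambda)$.

1. $Z_u-Z_{s_{i_0}}>\theta+\lambda$. By Lemma 5 and (9), this difference has second moment $O(\theta+\lambda)$.
2. $W_i<m_i/4$ for some $i$. Unconditionally, $W_i$ is a sum of independent indicators with mean $d(s_i,u)-\theta\ge m_i/2$. Chebyshev's inequality gives probability at most $8/m_i$, and our conditioning can only increase $W_i$. These bounds sum to $O(1/\lambda)$.
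3. $\rho_u>1$. This follows from Markov's inequality.

Fix the requests and service times so that none of these events occurs. Then $V_u\le\lambda^2+4\lambda+H$ by (11). A request at position $o\le u$ is marked with probability at least

$$\sum_{i:\,s_i<o}8H_i/m_i,$$

because this sum is at most $\rho_o$ and also at most $\rho_u\le1$.

The marks are conditionally independent. The number of marked requests present at $u$ therefore has mean $\nu\ge\sum_i8W_iH_i/m_i\ge2H$ and variance at most $\nu$. If $H\le\lambda$, then already $V_u\le\lambda^2+5\lambda$. If $H>\lambda$, at least $H$ present requests are marked, except with probability $4/\nu\le2/\lambda$. Outside that exception, at most $\lambda^2+5\lambda$ unmarked requests are present. ∎

### 4.2 The Policy Loses a Fraction $O(1/\sqrt N)$

**Theorem 2.** There are an absolute constant $C$ and a polynomial-time policy $\pi$ such that, under Assumptions 1 and 2 and for arbitrary release dates,

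$$J^\pi\ge\max\{1/4,\ 1-C/\sqrt N\}\,J^*.$$

**Proof.** Let $x$ be an optimal solution of (1), and take the pairs $(j,t)$ as positions. For $N\ge6$, let $\lambda$ be the largest integer with $\lambda^2+5\lambda\le N$. Then $\lambda\ge\max\{1,\sqrt N-4\}$.

Let job $j$ request time $t$ with probability $(\lambda^2/N)x_{jt}$, and start the requests that the rule admits. By (1), $E[V_u]\le\lambda^2$, and a processor is free for every admitted request. Lemma 6 gives

$$J^\pi\ge\frac{\lambda^2}N\big(1-O(1/\lambda)\big)F\ge(1-C/\sqrt N)F.$$

We may take $C\ge3$. When $1-C/\sqrt N<1/4$, which includes all $N<6$, use the request probabilities $x_{jt}/2$ instead. Admit a request if fewer than $N$ others are present. By Markov's inequality this happens with probability at least $1/2$, so $J^\pi\ge F/4$. Proposition 1 completes the proof. ∎

## 5 Special Cases and Extensions

### 5.1 No Release Dates

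Theorem 2 applies to the original model of [1]. Its exponent cannot be improved there either, because a steep common decay can imitate release dates.

**Theorem 3.** Fix $\epsilon>0$. When all jobs are available at time $0$ and $N$ is part of the input, it is PSPACE-hard to estimate $J^*$ with relative error $N^{-1/2-\epsilon}$.

**Proof.** Let $I$ be the instance built in Theorem 1. Its horizon $T=O(m^2)$ does not depend on $N$. Let $M=O(1)$ be four times its largest weight, and give slot $s$ the price $M(4T-s)^+$.

For each job, with smallest service time $\sigma_j^{\min}$, define

$$g_j(t)=w_j(t)-M\,\mathbf 1\{t<a_j+\sigma_j^{\min}\},$$

$$f_j(t)=M\Big(E[\sigma_j](4T-t)+E[\sigma_j]^2-\tfrac12E[\sigma_j(\sigma_j-1)]\Big).$$

For $s<2T$, the expectation $E[f_j(s+\sigma_j)]$ equals the expected total price of the slots that job $j$ occupies when started at $s$. Since $1\le\sigma_j\le T$, the function $f_j$ falls by at least $M$ per slot, and $f_j(t)\ge M$ for $t\le3T$.

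Form an instance $I'$ without release dates. Job $j$ earns $f_j(t)+g_j(t)$ if it completes at $t\le2T$, and zero later. This function is non-negative and non-increasing. Add $4NT$ unit filler jobs, each of which earns the price of the slot in which it runs.

Consider the expected reward of a start, minus the expected price of the slots it occupies. For a filler this is zero. For job $j$ started at time $s$, there are three cases.

- If $a_j\le s\le T$, it equals $r_j(s)$.
- If $s<a_j$, it is at most zero, because the penalty $M$ applies with probability at least $1/4$.
- If $s>T$, it is at most zero. The reward is at most $f_j(s+\sigma_j)$ when $s<2T$, and is zero when $s\ge2T$.

The starts in the first case form a policy for $I$, with all other jobs simulated. Conversely, an optimal policy for $I$ can be run in $I'$ with fillers on all idle processors. Summing the prices over all slots and processors gives

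$$J^*(I')=J^*(I)+2MNT(4T+1)=O(Nm^4).$$

A relative error $N^{-1/2-\epsilon}$ is thus an additive error $O(m^4N^{1/2-\epsilon})$. This is below (7) for a suitable $N=O(m^{3/\epsilon})$, for which the reduction takes polynomial time. ∎

### 5.2 Random Arrivals and Unlike Processors

Suppose the processors form pools, where pool $i$ has $N_i\ge N$ identical processors. Each job independently draws a type from an explicitly listed distribution. The type specifies a release date, a reward function and a service-time distribution for each pool. It is revealed when the job is released.

**Proposition 3.** The guarantee of Theorem 2 holds in this model, even against a policy that knows all types in advance.

**Proof.** Use variables $x_{j\vartheta it}$ for the probability that job $j$ has type $\vartheta$ and starts in pool $i$ at a time $t$ no earlier than that type's release date. Require $\sum_{i,t}x_{j\vartheta it}\le P(j\text{ has type }\vartheta)$, and impose the load constraint of (1) on each pool. As in Proposition 1, this program bounds every policy, including one that knows the types.

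On release, a job of type $\vartheta$ requests $(i,t)$ with probability $x_{j\vartheta it}/P(j\text{ has type }\vartheta)$, scaled as in Theorem 2 for $N_i$ processors. Within a pool, take the triples $(j,\vartheta,t)$ as positions. Jobs remain independent and each makes at most one request. The proof of Theorem 2 therefore applies to each pool. ∎

## 6 Conclusion

We have determined the order of the efficiency-loss for non-preemptive scheduling of stochastic jobs with decaying value and release dates. Unless PSPACE = BPP, the best polynomial-time policy loses a fraction $\Theta(1/\sqrt N)$ of the optimal reward in the worst case. The lower bound holds even when $\Delta$ is bounded, and it rules out an approximation scheme on a single processor.

Several questions remain. Our constants $c$ and $C$ are far apart. Without release dates, our lower bound needs $N$ to grow with the instance, so it says nothing about approximation schemes for fixed $N$. The reduction also relies on exact deadlines and specially chosen distributions. It would be useful to know whether slightly faster processors, or geometric service times, allow efficient schedules to do better.

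## References

[1] C. W. Chan and N. Bambos. Efficiency-loss of greedy schedules in non-preemptive processing of jobs with decaying value. arXiv:0907.3524, 2009.

[2] N. Master, C. W. Chan and N. Bambos. Myopic policies for non-preemptive scheduling of jobs with decaying value. arXiv:1606.04136, 2016.

[3] B. C. Dean, M. X. Goemans and J. Vondrák. Adaptivity and approximation for stochastic packing problems. *SODA*, 2005.

[4] A. Bhalgat, A. Goel and S. Khanna. Improved approximation results for stochastic knapsack problems. *SODA*, 2011.

[5] W. Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. arXiv:1306.1149.

[6] Y. Xu, R. Ghuge and S. Perez-Salazar. Sequential selection with expirations. arXiv:2406.15691.

[7] B. Moseley, K. Pruhs, M. Uetz and R. Zhou. Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425, 2026.

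[8] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research* 24, 1999.

[9] F. C. R. Spieksma. On the approximability of an interval scheduling problem. *Journal of Scheduling* 2, 1999.

[10] A. Armbruster, F. Grandoni, A. Tinguely and A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451, 2026.

[11] C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*, 2021; arXiv:2102.10261.

[12] A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing* 26, 1997.

[13] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing* 43, 2014.

[14] Y. Feng, R. Niazadeh and A. Saberi. Near-optimal Bayesian online assortment of reusable resources. arXiv:2512.06997.

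[15] M. R. Aminian, R. Niazadeh and P. Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

[16] C. Yan, W. Wang and L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

[17] G. J. Woeginger. There is no asymptotic PTAS for two-dimensional vector packing. *Information Processing Letters* 64, 1997.

[18] G. D. Eppen. Effects of centralization on expected costs in a multi-location newsboy problem. *Management Science* 25, 1979.
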